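\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\newcommand{\mar}{\mathrm{MAR}}
\newcommand{\an}{\mathrm{AN}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Pb}{\operatorname{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\textbf{Testing selection on observables with refreshment samples: a simpler proof of the null limit}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A refreshment sample makes it possible to test whether attrition from a panel is driven by observables alone.
\citet{fk2026} base such a test on the Hellinger distance between two estimated parametric densities and show that its null limit is a generalized chi-squared distribution.
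We give a simpler proof of their theorem under the same assumptions.
The scaled statistic is exactly equal to one fixed function of $n^{-1/2}$ and the normalized estimation error, and differentiability in quadratic mean makes this function continuous wherever its first argument is zero.
One application of the ordinary continuous mapping theorem then gives the limit.
No stochastic expansion, tightness argument, or delta method theorem is needed.
\end{abstract}

\section{Introduction}

Most panels lose units over time, and those who leave often differ from those who stay.
The usual remedy is to weight the stayers by the inverse of their probability of staying.
It is justified when this probability is a function of observed variables, a condition known as \emph{selection on observables} or \emph{missing at random} (MAR).
The panel itself cannot reveal whether the condition holds.

The missing information can come from a \emph{refreshment sample}, a new draw from the population in a later period; see \citet{deng2013} for a review.
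With such a sample, the joint distribution of the data is identified under the weaker condition of \emph{additive nonignorability} (AN) of \citet{hirano2001} and can be computed by raking \citep{franguridi2025}.
\citet{fk2026}, henceforth FK, test MAR using the squared Hellinger distance between the AN and MAR estimates of this distribution.
Their main result (Theorem 1) is that, in parametric models, the scaled statistic converges under the null to a quadratic form in a Gaussian vector.
They prove it by approximating the statistic with a quadratic form and controlling the random error of the approximation.

We prove the same theorem without approximating the statistic.
We treat the scale $t=n^{-1/2}$ as an additional coordinate, so that the statistic becomes a function of a weakly convergent vector, and the function does not depend on $n$.
All that remains is to compute one deterministic limit.
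FK's proof is already short, so the gain is modest in length.
It is mainly one of structure: of the four steps in their argument, only the last is needed.

The ingredients are classical, and we claim only their arrangement.
Passing to the limit in a difference quotient is the idea behind the functional delta method \citep[Theorem 20.8]{vdv1998} and its second-order version \citep[Theorem 2.1]{chen2019}; see also \citet{borovkov1985}.
\citet{sreekumar2022} use that method to obtain limit laws for divergences, including the Hellinger distance, and earlier parametric results appear in \citet{salicru1994}.
Viewing a difference quotient as a single function of scale and direction, extended to scale zero, is the starting point of the differential calculus of \citet{bertram2003}.
Adjoining a coordinate with a constant limit is the device used in the textbook proof of Slutsky's lemma.

Section \ref{sec:framework} recalls the model.
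Section \ref{sec:testing} states and proves the theorem and compares the proof with earlier ones.
Section \ref{sec:conclusion} summarizes.
The Appendix verifies the one cited step directly.

\section{Framework}\label{sec:framework}

Let $Z_1$ and $Z_2$ denote a unit's data in two periods, let $Z=(Z_1,Z_2)$, and let $S=1$ indicate that the unit is still observed in period 2.
Three densities can be estimated directly: the density $f_1$ of $Z_1$ from the first wave, the density $f_2$ of $Z_2$ from the refreshment sample, and the density $f^s$ of $Z$ given $S=1$ from the stayers.
Joint densities are taken relative to a measure $\lambda=\lambda_1\otimes\lambda_2$.

MAR requires that $\Pb(S=1\mid Z=z)$ depend on $z_1$ only. The density of $Z$ is then
\[
f_\mar(z_1,z_2)=\frac{f_1(z_1)f^s(z_1,z_2)}{\int f^s(z_1,y)\,\lambda_2(dy)}.
\]
AN with the exponential link requires only that $\Pb(S=1\mid Z=z)=\exp(k_1(z_1)+k_2(z_2))$ for some functions $k_1,k_2$. The density of $Z$ is then the Kullback--Leibler projection
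\[
f_\an=\argmin_{f\in\Pi(f_1,f_2)}\int f\log\frac{f}{f^s}\,d\lambda,
\]
where $\Pi(f_1,f_2)$ consists of the joint densities whose marginals are $f_1$ and $f_2$.
These formulas give the test its meaning.
As in FK, they enter the limit theorem only through Assumption \ref{ass:main} below.

\section{Testing procedure}\label{sec:testing}

\subsection{Test statistic}

Let $f_1,f_2,f^s$ be indexed by a parameter $\gamma\in\Gamma\subset\R^p$ with true value $\gamma_0$, and write $f_\an(\cdot,\gamma)$ and $f_\mar(\cdot,\gamma)$ for the resulting joint densities.
With $\|\cdot\|_\lambda$ denoting the norm of $L^2(\lambda)$, their squared Hellinger distance is
\[
T(\gamma)=\frac12\left\|\sqrt{f_\an(\cdot,\gamma)}-\sqrt{f_\mar(\cdot,\gamma)}\right\|_\lambda^2 .
\]
The test statistic is the random variable $\widehat T_n=T(\widehat\gamma)$, where $\widehat\gamma$ is an estimator based on a combined sample of size $n$.
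At points of $\R^p$ where either density is undefined, $T$ may be given any real values; they play no role below.

\subsection{Asymptotic distribution}

The conditions are those of FK's Assumption 1.

\begin{assumption}\label{ass:main}
\leavevmode
\begin{enumerate}[(i)]
\item Both $f_\an(\cdot,\gamma)$ and $f_\mar(\cdot,\gamma)$ are well-defined $\lambda$-densities for all $\gamma$ in an open neighborhood of $\gamma_0$ contained in $\Gamma$.

\item Under MAR, $f_\an(\cdot,\gamma_0)=f_\mar(\cdot,\gamma_0)=:f_0$ holds $\lambda$-almost everywhere.

\item For $j\in\{\an,\mar\}$, there is a score $s_j\in L^2(f_0)^p$ such that
\[
\left\|\sqrt{f_j(\cdot,\gamma_0+h)}-\sqrt{f_0}-\tfrac12\sqrt{f_0}\,s_j'h\right\|_\lambda=o(\|h\|)
\qquad\text{as } h\to0.
\]

\item $g_n:=\sqrt n(\widehat\gamma-\gamma_0)\rightsquigarrow g_0\sim N(0,\Omega_0)$, where $\Omega_0$ is positive semidefinite.
\end{enumerate}
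\end{assumption}

Part (iii) is differentiability in quadratic mean at the single point $\gamma_0$.
The densities need not be continuous in $\gamma$ elsewhere, their supports may vary with $\gamma$, and $\Omega_0$ may be singular.

We use the continuous mapping theorem in its ordinary Euclidean form \citep[Theorem 2.3(i)]{vdv1998}: if $X_n\rightsquigarrow X$ in $\R^k$ and $\varphi:\R^k\to\R$ is continuous at each point of a set that contains $X$ with probability one, then $\varphi(X_n)\rightsquigarrow\varphi(X)$.

\begin{theorem}[Franguridi and Kapteyn]\label{thm:main}
Under Assumption \ref{ass:main} and the null hypothesis of MAR,
\[
n\widehat T_n\rightsquigarrow\frac12\,g_0'H_0g_0,
\qquad\text{where}\quad
H_0=\frac14\E_{f_0}\!\left[(s_\an-s_\mar)(s_\an-s_\mar)'\right].
\]
\end{theorem}

\begin{proof}
Define $Q:\R\times\R^p\to\R$ by
\[
Q(t,u)=\frac{T(\gamma_0+tu)}{t^2}\quad\text{for } t\neq0,
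\qquad
Q(0,u)=\frac12\,u'H_0u.
\]
Fix $v\in\R^p$ and let $(t,u)\to(0,v)$ with $t\ne0$.
Taking $h=tu$ in Assumption \ref{ass:main}(iii) and dividing by $t$ gives, in $L^2(\lambda)$,
\begin{equation}\label{eq:quotient}
\frac{\sqrt{f_j(\cdot,\gamma_0+tu)}-\sqrt{f_0}}{t}
=\tfrac12\sqrt{f_0}\,s_j'u+o(1)
\longrightarrow\tfrac12\sqrt{f_0}\,s_j'v,
\qquad j\in\{\an,\mar\}.
\end{equation}
Since $Q(t,u)$ is half the squared distance between these two quotients,
\[
Q(t,u)\longrightarrow\frac12\left\|\tfrac12\sqrt{f_0}\,(s_\an-s_\mar)'v\right\|_\lambda^2=Q(0,v).
\]
The same limit is immediate along $t=0$, so $Q$ is continuous at every point of $\{0\}\times\R^p$.
By Assumption \ref{ass:main}(iv), $(n^{-1/2},g_n)\rightsquigarrow(0,g_0)$,\footnote{For bounded Lipschitz $\psi$, we have $\E\psi(n^{-1/2},g_n)=\E\psi(0,g_n)+O(n^{-1/2})\to\E\psi(0,g_0)$.} and the continuous mapping theorem yields
\begin{equation}\label{eq:cmt}
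n\widehat T_n=Q(n^{-1/2},g_n)\rightsquigarrow Q(0,g_0)=\frac12\,g_0'H_0g_0,
\end{equation}
as claimed.
\end{proof}

\begin{remark}
FK's proof also yields the representation $n\widehat T_n=\frac12g_n'H_0g_n+o_p(1)$.
It follows here by applying the last step to $Q(t,u)-Q(0,u)$, which is continuous and equal to zero at every point of $\{0\}\times\R^p$.
\end{remark}

\subsection{Comparison with earlier proofs}

Both FK's proof and the one above start from Assumption \ref{ass:main}(iii) and identify $H_0$ by computing the norm of the linear term.
Beyond this common part, FK take four steps, where $h_n=\widehat\gamma-\gamma_0$.
The references in parentheses are to the results in \citet{vdv1998} that justify them.
\begin{enumerate}[(a)]
\item They turn the deterministic remainder $o(\|h\|)$ into a random remainder $o_p(\|h_n\|)$, which uses consistency of $\widehat\gamma$ (Lemma 2.12).
\item They bound the linear term in probability, expand the square, and estimate the cross term.
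\item They replace $o_p(\|h_n\|^2)$ with $o_p(n^{-1})$, which uses tightness of $g_n$ (Theorem 2.4).
\item They take the limit of $\frac12g_n'H_0g_n+\varepsilon_n$, where $\varepsilon_n=o_p(1)$, which uses the continuous mapping theorem and Slutsky's lemma (Theorem 2.3 and Lemma 2.8).
\end{enumerate}
Step (d) amounts to applying the continuous mapping theorem to the pair $(\varepsilon_n,g_n)$.
Steps (a)--(c) serve only to show that the first coordinate of this pair tends to zero.
We use the pair $(n^{-1/2},g_n)$ instead, for which there is nothing to show.
In exchange, we must check that $Q$ is continuous at $t=0$, which takes only \eqref{eq:quotient} and continuity of the norm.

Theorem \ref{thm:main} can also be deduced from the functional delta method, applied to the $L^2(\lambda)$-valued map $\gamma\mapsto\sqrt{f_\an(\cdot,\gamma)}-\sqrt{f_\mar(\cdot,\gamma)}$ and followed by taking the squared norm, or from the second-order delta method applied to $T$.
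These are the closest relatives of our argument.
They need the same limit \eqref{eq:quotient} as an input and leave the rest to a general theorem, whose standard proof in turn relies on the extended continuous mapping theorem for sequences of maps \citep[Theorem 18.11]{vdv1998}.
Making $t$ a coordinate removes both layers and keeps every random object finite-dimensional.

\section{Conclusion}\label{sec:conclusion}

The scaled Hellinger statistic for testing MAR is the value of one function at the pair $(n^{-1/2},\sqrt n(\widehat\gamma-\gamma_0))$.
FK's smoothness condition makes this function continuous at scale zero, and their condition on the estimator makes the pair converge.
These two facts prove the generalized chi-squared limit in its full generality.

\begin{thebibliography}{99}

\bibitem[Bertram et~al.(2003)]{bertram2003}
\textsc{Bertram, W., H. Gl\"ockner, and K.-H. Neeb} (2003): ``Differential calculus, manifolds and Lie groups over arbitrary infinite fields,'' arXiv:math/0303300.

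\bibitem[Borovkov(1985)]{borovkov1985}
\textsc{Borovkov, K. A.} (1985): ``A note on a limit theorem for differentiable mappings,'' \emph{Annals of Probability}, 13, 1018--1021.

\bibitem[Chen and Fang(2019)]{chen2019}
\textsc{Chen, Q. and Z. Fang} (2019): ``Inference on functionals under first order degeneracy,'' arXiv:1901.04861.

\bibitem[Deng et~al.(2013)]{deng2013}
\textsc{Deng, Y., D. S. Hillygus, J. P. Reiter, Y. Si, and S. Zheng} (2013): ``Handling attrition in longitudinal studies: The case for refreshment samples,'' \emph{Statistical Science}, 28, 238--256.

\bibitem[Franguridi et~al.(2025)]{franguridi2025}
\textsc{Franguridi, G., J. Hahn, P. Hoonhout, A. Kapteyn, and G. Ridder} (2025): ``Raking for estimation and inference in panel models with nonignorable attrition and refreshment,'' arXiv:2512.13270.

\bibitem[Franguridi and Kapteyn(2026)]{fk2026}
\textsc{Franguridi, G. and A. Kapteyn} (2026): ``Testing selection on observables in parametric models with refreshment samples,'' arXiv:2608.23508.

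\bibitem[Hirano et~al.(2001)]{hirano2001}
\textsc{Hirano, K., G. W. Imbens, G. Ridder, and D. B. Rubin} (2001): ``Combining panel data sets with attrition and refreshment samples,'' \emph{Econometrica}, 69, 1645--1659.

\bibitem[Kallenberg(2002)]{kallenberg2002}
\textsc{Kallenberg, O.} (2002): \emph{Foundations of Modern Probability}, 2nd ed., Springer.

\bibitem[Salicr\'u et~al.(1994)]{salicru1994}
\textsc{Salicr\'u, M., D. Morales, M. L. Men\'endez, and L. Pardo} (1994): ``On the applications of divergence type measures in testing statistical hypotheses,'' \emph{Journal of Multivariate Analysis}, 51, 372--391.

\bibitem[Sreekumar et~al.(2022)]{sreekumar2022}
\textsc{Sreekumar, S., Z. Goldfeld, and K. Kato} (2022): ``Limit distribution theory for $f$-divergences,'' arXiv:2211.11184.

\bibitem[van~der Vaart(1998)]{vdv1998}
\textsc{van der Vaart, A. W.} (1998): \emph{Asymptotic Statistics}, Cambridge University Press.

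\end{thebibliography}

\part*{Appendix}
\appendix

\section{The continuous mapping step}

The proof of Theorem \ref{thm:main} is complete as it stands.
To show that steps (a)--(c) are not concealed in the result it cites, we derive \eqref{eq:cmt} from the open-set characterization of weak convergence: $X_n\rightsquigarrow X$ if and only if $\liminf_n\Pb(X_n\in U)\ge\Pb(X\in U)$ for every open set $U$ \citep[Lemma 2.2]{vdv1998}.
The argument is the standard one for mapping theorems; see, e.g., \citet[Theorem 4.27]{kallenberg2002}.

Let $U\subset\R$ be open, and for $m=1,2,\dots$ let $V_m$ be the interior of
\[
\{u\in\R^p:\ Q(t,u)\in U\text{ whenever }|t|\le1/m\}.
\]
Because $Q$ is continuous at every point $(0,v)$, the open sets $V_m$ increase to $\{v:Q(0,v)\in U\}$.
For $n\ge m^2$, the event $g_n\in V_m$ implies $n\widehat T_n=Q(n^{-1/2},g_n)\in U$. Hence
\[
\liminf_{n\to\infty}\Pb(n\widehat T_n\in U)
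\ge\liminf_{n\to\infty}\Pb(g_n\in V_m)
\ge\Pb(g_0\in V_m).
\]
As $m\to\infty$, the right-hand side increases to $\Pb(Q(0,g_0)\in U)$, which proves \eqref{eq:cmt}.
This argument requires no measurability of $T$ beyond $\widehat T_n$ being a random variable.

\end{document}
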